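# Lower Bounds for Disproving Termination of Non-Erasing Sole Combinatory Calculus with Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakano and Iwami disproved the termination of eight non-erasing combinators by asking a SAT solver for a tree automaton with $N$ states and a final sink. For a combinator of arity $M$, their formula ranges over $(N-1)^M$ substitutions. We determine the complexity of this search, with $N$ given in unary. The problem expressed by the formula is $\Sigma_2^p$-complete, so it has a polynomial-time SAT encoding if and only if NP = coNP. The formula tests only a sufficient condition for closure under reduction. With the condition that defines the automata, the problem is EXPTIME-complete, already for arity 28. Both lower bounds hold even if the combinator is promised either to have the required automaton or to be terminating.

## 1 Introduction

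A combinator $Z$ of arity $M$ is given by a rule $Zx_1\dots x_M\to r$, where $r$ is an applicative term over the variables. It is *non-erasing* if every variable occurs in $r$. The terms built from $Z$ alone form its *sole combinatory calculus*. Waldmann [18] showed that normalization is decidable in the calculus of $\mathbf S$, which is not terminating. Probst and Studer [14] showed that the calculus of $\mathbf J$ is terminating.

Endrullis and Zantema [4] proposed to disprove termination by letting a SAT solver find a tree automaton whose language is non-empty, closed under reduction, and free of normal forms. They pointed out that the formula grows rapidly, because it ranges over all $N^M$ substitutions of the $N$ states for the variables. Nakano and Iwami [12] showed that the final state can be taken to be a sink, and called the resulting automaton a TDA-S. For non-erasing combinators this leaves $(N-1)^M$ substitutions. They settled eight combinators in this way, one of them with a formula of about 276 million clauses. Iwami and Nakano [9] later gave automata for infinite families of combinators.

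This paper asks how much cheaper the search can be made. There are two problems to consider. A TDA-S is defined by a closure condition on terms. The formula uses a sufficient condition on states, which goes back to Genet [8], and we call its solutions *local* automata. We prove that deciding whether a non-erasing combinator has an automaton with at most $N$ states, for unary $N$, has the following complexity.

| | fixed arity $M$ | unrestricted arity |
|---|---|---|
| local automaton | NP-complete ($M\ge24$) | $\Sigma_2^p$-complete |
| TDA-S | EXPTIME-complete ($M\ge28$) | EXPTIME-complete |

Thus no choice of propositional variables and no symmetry breaking gives a polynomial-time encoding, unless NP = coNP. Finding a small TDA-S whenever one exists takes exponential time, without any assumption. In all our reductions the negative instances are *terminating* combinators. Hence the bounds apply to every sound method of disproving termination that succeeds when a small automaton exists, whatever kind of proof it produces. We also observe that, for fixed $M$ and large $N$, almost none of the $(N-1)^M$ substitutions can be omitted from the existing formula.

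To our knowledge, no lower bound was known for these search problems. Felgenhauer and Thiemann [6] studied closure under rewriting for a given automaton. The closest hardness results concern invariants of propositional transition systems: Lahiri and Qadeer [10] and Feldman et al. [5] proved $\Sigma_2^p$-completeness for invariants of bounded form. We borrow from that line of work the idea of a system that counts through truth assignments. For EXPTIME-hardness we start from Seidl's theorem on tree automata [15].

The main difficulty is that a combinator has one rule, no constants, and no pattern matching, and that termination concerns all terms, including those that encode nothing. Section 4 overcomes this by a simulation that preserves both termination and small proofs of non-termination, and that adds only a constant to the arity.

## 2 Preliminaries

We use standard notions of term rewriting [17] and of non-deterministic bottom-up tree automata [3]. For a combinator $Z$, the signature $\Sigma_Z$ consists of the constant $Z$ and the binary symbol $@$. We write $@$ as left-associative juxtaposition. The rule of $Z$ is denoted by $l\to r$ and its size by $|Z|$. All combinators in this paper are non-erasing.

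Every ground term has the form $Za_1\dots a_j$. We call $a_1,\dots,a_j$ its *arguments* and $j$ its *left depth*. A ground term is normal if and only if all its subterms have left depth less than $M$. A redex is *innermost* if its arguments are normal.

By Church's theorem, a term that has a normal form in an orthogonal non-erasing rewriting system has no infinite reduction [17, Sect. 4.8]. Substituting $Z$ for the variables preserves reductions, so we have the following.

**Lemma 1.** A non-erasing combinator is terminating if and only if every ground term has a normal form.

For a tree automaton $A=\langle Q,\Sigma,F,\Delta\rangle$, we write $\rightsquigarrow$ for its transitions, $\mathcal L(A,q)$ for the set of ground terms that reach $q$, and $\mathcal L(A)$ for its language. A state $q$ is *reachable* if $\mathcal L(A,q)\neq\emptyset$. Over $\Sigma_Z$, a state $q$ is a *sink* if, whenever $q\in\{q_1,q_2\}$, there is exactly one transition from $@(q_1,q_2)$ and it leads to $q$.

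We use two known hard problems. Deciding the truth of $\exists\vec a\,\forall\vec b\,\varphi$, for $\varphi$ in disjunctive normal form, is $\Sigma_2^p$-complete [16]. Deciding whether a tree automaton accepts all ground terms is EXPTIME-complete [15], [3, Sect. 1.7]. The latter remains true for one constant and one binary symbol: code ranked trees as binary trees, and let the automaton also accept the trees that are not codes.

## 3 Termination-disproving automata with few states

We recall the automata of Nakano and Iwami, specialized to combinators.

**Definition 2** ([12]). A *TDA-S* for $Z$ is a tree automaton $A=\langle Q,\Sigma_Z,\{q_F\},\Delta\rangle$ such that

- (2-1) $q_F$ is a reachable sink,
- (2-2) $\mathcal L(A)$ contains no normal form, and
- (2-3) for every state $q$ and innermost step $t\to u$ with $t\in\mathcal L(A,q)$, we have $u\in\mathcal L(A,q)\cup\mathcal L(A)$.

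The propositional formula in [12, Sect. 4.2] expresses the following conditions instead.

**Definition 3.** A *local automaton* for $Z$ is a tree automaton $A=\langle Q,\Sigma_Z,\{q_F\},\Delta\rangle$ such that

- (3-1) $q_F$ is a sink and all states are reachable,
- (3-2) there is a set $\mathscr Q\ni q_F$ of states such that no $q\in\mathscr Q$ has a transition $Z\rightsquigarrow q$ and, for every transition $@(q_1,q_2)\rightsquigarrow q$ with $q\in\mathscr Q$ and $q_1,q_2\notin\mathscr Q$, the least left depth in $\mathcal L(A,q_1)$ is $M-1$, and
- (3-3) for every state $q$ and every map $\alpha$ from the variables to $Q\setminus\{q_F\}$, if $l\alpha\rightsquigarrow^*q$ then $r\alpha\rightsquigarrow^*q$ or $r\alpha\rightsquigarrow^*q_F$.

A TDA-S disproves termination [12, Theorem 4], and so does a local automaton. Indeed, (3-2) implies (2-2) [12, Lemma 8]. Suppose that a term has an accepted subterm, and take a minimal one. It contains a redex, and its run uses $q_F$ only at the root. By (3-3), contracting that redex yields a term that again has an accepted subterm.

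For fixed $M$, the formula has $O(|Z|N^{M+3})$ clauses. It numbers the states $1,\dots,N$ with $q_F=N$, and requires each state to have a transition from $Z$ or from two smaller states. The main saving in [12] comes from omitting substitutions in (3-3). The next proposition shows that little more can be saved by this means alone.

**Proposition 4.** Let $Z$ be a terminating combinator of arity $M<N$. There are at least $(N-1)(N-2)\cdots(N-M)$ substitutions $\alpha$ such that omitting (3-3) for $\alpha$ alone makes the formula satisfiable, and hence unsound.

*Proof.* Put $q_i=N-M+i$ for $0\le i\le M$, and take any $\alpha$ with $\alpha(x_i)<q_i$ for $1\le i\le M$. This gives the stated number of choices. Consider the automaton with the sink transitions, the transitions $Z\rightsquigarrow q$ for $q\le q_0$, and the transitions $@(q_{i-1},\alpha(x_i))\rightsquigarrow q_i$. It respects the order of the states and satisfies (3-1), and (3-2) with $\mathscr Q=\{q_F\}$. For every other substitution $\beta$ avoiding $q_F$, the term $l\beta$ reaches no state, so (3-3) holds for $\beta$. ∎

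To treat arbitrary encodings, we study the decision problems themselves. Their input is $Z$ together with $N$ in unary. We begin with the upper bounds.

**Lemma 5.** The existence of a local automaton with at most $N$ states is in $\Sigma_2^p$, and in NP for fixed $M$. The existence of a TDA-S with at most $N$ states is in EXPTIME.

*Proof.* For a local automaton, guess $A$ and $\mathscr Q$. Reachability and the least left depths are computable in polynomial time. Condition (3-3) can be checked in polynomial time for each $\alpha$, and for fixed $M$ there are polynomially many $\alpha$.

For a TDA-S, try all $2^{O(N^3)}$ automata. Let the *type* of a ground term consist of the set of states it reaches, together with its left depth if it is normal and $\infty$ otherwise. There are at most $2^N(M+1)$ types, and the type of $tu$ is determined by those of $t$ and $u$. So we can compute the types that occur, which decides (2-1) and (2-2).

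The types of an innermost redex and of its contractum are determined by the types of the $M$ arguments. Enumerate these pairs of types, and close the set of pairs under application, on either side, with a type that occurs. This gives, in exponential time, the pairs of types of all innermost steps, which decides (2-3). ∎

## 4 Simulating linear systems by a combinator

This section introduces a form of rewriting in which programs are easy to write, and translates it into a single combinator. We first restrict the left-hand sides of the rules. Then we define the combinator and prove that termination is preserved. Finally, we construct the automata.

### 4.1 Linear systems and their witnesses

A *linear system* $S$ of *width* $m\ge1$ is a finite set of rules $(l_1,\dots,l_m)\to(r_1,\dots,r_m)$ between tuples of terms. No variable occurs twice on the same side, and every variable on the right occurs on the left. Rules are applied to whole tuples only. The system is *terminating* if there is no infinite sequence of steps on ground tuples.

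Every signature of a linear system contains a constant $0$. The signature $\Gamma_0$ consists of $0$ and a binary symbol written $a:b$. We abbreviate $0:0$ to $1$, and call $0$ and $1$ *bits*. A *list* is a term $a_1:(\dots:(a_j:0))$ with $j\ge0$.

A *pattern* is a ground term that may also contain *set leaves*. A set leaf is a non-empty set of ground terms, given by a tree automaton or by an explicit enumeration. Its description counts towards the size of the pattern. The set $\mathrm{Ins}(p)$ of *instances* of $p$ is obtained by replacing each occurrence of a set leaf, independently, by one of its elements. The notation extends to tuples and to sets of tuples. Rules apply to patterns by treating set leaves as fresh constants.

**Definition 6.** A *witness* for $S$ is a finite non-empty set $\mathcal P$ of tuples of patterns, together with a step $P\to P'$ of $S$ for each $P\in\mathcal P$, such that $\mathrm{Ins}(P')\subseteq\mathrm{Ins}(\mathcal P)$. It has *spread* $d\geq1$ if

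- (6-1) all its set leaves are enumerated explicitly, and
- (6-2) for each $P\in\mathcal P$, either $P'\in\mathcal P$ or every component of $P'$ has at most $d$ instances.

The rest of this section proves the following theorem.

**Theorem 7.** From a linear system $S$ of width $m$ over $\Gamma_0$, one can compute in polynomial time a non-erasing combinator $Z$ of arity $m+23$ with the following properties.

- (7-1) If $S$ is terminating, then so is $Z$.
- (7-2) If $S$ has a witness of size $w$, then $Z$ has a TDA-S with at most $\mathrm{poly}(|S|+w)$ states.
- (7-3) If this witness has spread $d$, then $Z$ has a local automaton with at most $d\cdot\mathrm{poly}(|S|+w)$ states.

### 4.2 Restricting the left-hand sides

A linear system is *shallow* if its symbols have arity at most two and every left-hand side has the form $(f(u_1,\dots,u_a),y_1,\dots,y_n)$ with variables $u_i$ and $y_i$. We obtain such a system by storing the rules of $S$ as a program on the right-hand side of one rule.

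**Lemma 8.** From a linear system $S$ of width $m$ over $\Gamma_0$, one can compute in polynomial time a shallow system $S'$ of width $m+6$ over 11 symbols. If $S$ is terminating, then so is $S'$. A witness for $S$ of size $w$ yields a witness for $S'$ of size $\mathrm{poly}(|S|+w)$, and spread $d$ is preserved.

*Proof.* Consider the following instructions on registers $\vec y=(y_1,\dots,y_{m+3})$.

- $\mathsf{test}$ fails unless $y_1=0$.
- $\mathsf{split}$ fails unless $y_1$ has the form $a:b$, and then sets $(y_1,y_2)$ to $(a,b)$.
- $\mathsf{join}$ sets $(y_1,y_2)$ to $(y_1:y_2,\,0)$, and $\mathsf{clear}$ sets $y_1$ to $0$.
- $\mathsf{swap}$ exchanges $y_1$ and $y_2$, and $\mathsf{rot}$ shifts all registers cyclically.

The last two instructions produce any permutation in polynomially many steps. Hence the others can be applied to any registers, and any register can be used as a stack.

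For each rule $\rho$ of $S$, we construct an instruction sequence $\pi_\rho$ of polynomial length. Two of the three extra registers serve as a *work stack* and a *store*, which is also a stack. The sequence clears the extra registers and pushes $y_m,\dots,y_1$ on the work stack. This leaves at least two registers free.

It then follows the left-hand side of $\rho$ in preorder, popping one term for each node. At $0$ it tests the term. At a binary node it splits the term and pushes the two parts. At a variable it pushes the term on the store.

Next it builds the right-hand side on the work stack in postorder. The value of a variable is needed at most once and lies at a known depth of the store. It is fetched by moving the entries above it to the work stack and back. Finally, the sequence pops the $m$ results and clears the extra registers.

Thus $\pi_\rho$ succeeds exactly when $\rho$ applies to the first $m$ registers, and it then performs that step. This holds even if the registers contain symbols outside $\Gamma_0$.

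The signature of $S'$ consists of the two *data symbols* of $\Gamma_0$ and nine *control symbols*. These are the six instructions as unary symbols, a binary symbol $\mathsf{or}$, and constants $\mathsf{again}$ and $\bot$. Represent $\pi_\rho=\iota_1\dots\iota_j$ by the term $\iota_1(\dots\iota_j(\mathsf{again})\dots)$. Let $\Pi$ be the combination of these terms by $\mathsf{or}$, or $\bot$ if $S$ is empty. With $\iota$ ranging over $\mathsf{join},\mathsf{clear},\mathsf{swap},\mathsf{rot}$, the rules of $S'$ are

$$
\begin{aligned}
(\iota(u),k_0,k_1,\vec y)&\to(u,\bot,\bot,\iota(\vec y)),\\
(\mathsf{test}(u),k_0,k_1,\vec y)&\to(y_1,u,\bot,0,y_2,\dots,y_{m+3}),\\
(\mathsf{split}(u),k_0,k_1,\vec y)&\to(y_1,\bot,u,0,y_2,\dots,y_{m+3}),\\
(0,k_0,k_1,\vec y)&\to(k_0,\bot,\bot,\vec y),\\
(u_1:u_2,k_0,k_1,\vec y)&\to(k_1,\bot,\bot,u_1,u_2,y_3,\dots,y_{m+3}),\\
(\mathsf{or}(u_1,u_2),k_0,k_1,\vec y)&\to(u_i,\bot,\bot,\vec y)\qquad(i=1,2),\\
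(\mathsf{again},k_0,k_1,\vec y)&\to(\Pi,\bot,\bot,\vec y).
\end{aligned}
$$

Here $\iota(\vec y)$ denotes the result of executing $\iota$. If the root of $y_1$ is a data symbol, then $\mathsf{test}$ and $\mathsf{split}$ are executed correctly in two steps. A failure puts $\bot$ in the first component, where no rule applies.

Suppose that $S'$ has an infinite run. Every rule except the last lexicographically decreases the pair consisting of the number of control symbols other than $\bot$ and the number of data symbols. So the last rule is used infinitely often.

Call an occurrence of a control symbol *misplaced* if it lies in one of the registers $\vec y$ or below a data symbol. No rule increases the number of misplaced occurrences. The rules for $\mathsf{test}$ and $\mathsf{split}$ decrease it when the root of $y_1$ is a control symbol, so this happens only finitely often. From some point on, therefore, the run correctly executes some $\pi_\rho$ between any two consecutive uses of the last rule. Replacing the maximal subterms with a control root by $0$ in the registers gives an infinite run of $S$.

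Now let $\mathcal P$ be a witness for $S$. For each of its steps $P\to P'$, take all tuples in the run
$$(\Pi,\bot,\bot,P,0,0,0)\to^*(\mathsf{again},\bot,\bot,P',0,0,0)$$
that executes it. Each of them except the last has a successor among them. The last has the successor $(\Pi,\bot,\bot,P',0,0,0)$, whose instances are covered by the first tuples of the runs. This successor is itself such a first tuple if $P'\in\mathcal P$. Hence we obtain a witness of polynomial size, and spread $d$ is preserved. ∎

### 4.3 The combinator and its termination

Fix a shallow system $S$ of width $n+1$ over symbols $f_1,\dots,f_s$. Put $k=s+n+4$ and $M=k+3$. The left-hand side of our combinator is
$$l=Z\;x\;g_1\dots g_s\;u_1\,u_2\;y_0\dots y_n\;z_1\,z_2\,z_3 .$$
The variable $x$ is intended to receive $Z$ itself. For a term $X$, let $X^j$ be the left-associated application of $j$ copies of $X$. Define
$$\mathsf{on}_X=X^{s+4},\qquad f_i^X(a,b)=X\,X\,\underbrace{X\dots X\;\mathsf{on}_X\;X\dots X}_{s\text{ arguments, the }i\text{-th being }\mathsf{on}_X}\,a\,b .$$
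The *code* $[e]_X$ of a term $e$ keeps the variables and replaces each $f_i$ by $f_i^X$, with $X$ in place of missing arguments. Both $\mathsf{on}_Z$ and $f_i^Z(a,b)$ have left depth $s+3$.

The *commands* are the terms
$$c_0=y_0\;x\;y_1\dots y_n\;x\,x\,x\qquad\text{and}\qquad c_\rho=g_i\;[e_0]_x\dots[e_n]_x\;x\,x\,x,$$
with one $c_\rho$ for each rule $\rho\colon(f_i(u_1,\dots,u_a),y_1,\dots,y_n)\to(e_0,\dots,e_n)$ of $S$. Each command applies a variable to $n+4$ arguments. It becomes a redex if that variable receives a term of left depth $s+3$, and not if it receives $Z$. No variable other than $x$ occurs twice in a command, and no $z_i$ occurs in one.

Let $t_1,\dots,t_j$ enumerate the commands and the $M$ variables. With $D(a,b)=x^{k+1}\,a\,b$, the right-hand side is
$$r=D(t_1,D(t_2,\dots D(t_{j-1},t_j)\dots)).$$
This defines a non-erasing combinator $Z$ of arity $s+n+7$.

In an arbitrary term, $x$ need not receive $Z$, and a head variable may receive a term of the wrong left depth, which shifts all subsequent arguments. We define a weight that decreases whenever either of these happens.

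Call a ground term *tidy* if it is $Z$, $\mathsf{on}_Z$, or $f_i^Z(a,b)$ with arbitrary ground $a$ and $b$. Put $\delta(t)=0$ if $t$ is tidy and $\delta(t)=1$ otherwise. Let $K$ be the number of occurrences of $x$ in $r$. Then $K\ge k+1$, and every command has fewer than $K$ occurrences of $x$. Define recursively $V(Z)=\mu(Z)=0$ and
$$
\begin{aligned}
V(Za_1\dots a_j)&=K\mu(a_1)+\sum_{i=2}^{\min(j,k)}W(a_i)&&(j\ge1),\\
W(t)&=V(t)+\delta(t),\\
\mu(t)&=W(t)+1&&(t\ne Z).
\end{aligned}
$$
The definition gives
$$W(Z)=W(\mathsf{on}_Z)=0,\qquad W(f_i^Z(a,b))=W(a)+W(b),\tag{1}$$
$$V(t\,a)\le V(t)+W(a)\quad\text{if }t\neq Z,\tag{2}$$
$$V(X^{k+1}b_1\dots b_j)\le(k+1)\,W(X).\tag{3}$$
In (3), the $b_i$ lie beyond the first $k$ arguments. The left-hand side is $0$ if $X=Z$, and otherwise (2) applies.

**Lemma 9.** If $t\to t'$ for ground terms, then $W(t')\le W(t)$.

*Proof.* We use induction on $t=Za_1\dots a_j$. Suppose that the step is inside $a_i$. Then $a_i\ne Z$, so neither $W(a_i)$ nor $\mu(a_i)$ increases. Moreover, a tidy term remains tidy.

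Otherwise, the step contracts $Za_1\dots a_M$. Then $t$ is not tidy and $t'$ begins with $a_1^{k+1}$. By (3),
$$W(t')\le(k+1)W(a_1)+1\le K\mu(a_1)+1\le W(t).\qquad∎$$

The next proof follows a chain of minimal counterexamples, in the manner of the dependency pair method [1].

**Lemma 10.** If $S$ is terminating, then so is $Z$.

*Proof.* A *core* is a ground term $\kappa=Za_1\dots a_k$ with normal arguments. It is *bad* if $\kappa\,v_1\dots v_j$ has no normal form for some normal ground terms $v_1,\dots,v_j$. If a ground term with normal arguments has no normal form, then its left depth is at least $M$. Its prefix with $k$ arguments is then a bad core with the same value of $V$.

Suppose that $Z$ is not terminating. By Lemma 1, there is a smallest ground term without a normal form. Normalizing its arguments shows that a bad core exists. Let $\kappa$ be any bad core with the least value of $V$, and let $\kappa\,v_1\dots v_j$ have no normal form, where the $v_i$ are normal. Write $\kappa\,v_1v_2v_3=l\sigma$ and $X=x\sigma$. We prove two claims.

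- (10-1) $X^{k+1}w_1\dots w_i$ has a normal form for all normal ground terms $w_1,\dots,w_i$.
- (10-2) $X=Z$, and $c\sigma=\kappa'ZZZ$ for some command $c$ and some bad core $\kappa'$ with $V(\kappa')=V(\kappa)$. The head variable of $c$ receives a tidy term other than $Z$.

For (10-1), assume first that $X\ne Z$. A counterexample would give, by (3), a bad core of value at most $(k+1)W(X)<K\mu(X)\le V(\kappa)$, which is impossible.

For $X=Z$, we use induction on $i$. The term is normal if $i<3$. Otherwise, contract its head redex. The first $k$ variables receive $Z$, so every command becomes normal, and every occurrence of $D$ has left depth $k+2<M$. The result is $Z^{k+1}a\,b\,w_4\dots w_i$ with normal $a$ and $b$, and the induction hypothesis applies.

For (10-2), note that $r\sigma\,v_4\dots v_j$ has no normal form. Applying (10-1) to the occurrences of $D$ from the inside out shows that $c\sigma$ has no normal form for some command $c$. For a subterm $t$ of $c$ with $|t|_x$ occurrences of $x$, put
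$$\|t\|=|t|_x\cdot\mu(X)+\sum_{v\ne x\text{ a variable of }t}W(v\sigma).$$
This quantity is additive over applications, since only $x$ is repeated in $c$. The choice of $K$ gives $\|t\|\le V(\kappa)-\mu(X)$.

Every subterm of $c$ has the form $h\,b_1\dots b_i$, where $h$ is a variable and $i<M$. Each argument $b$ is a variable, $\mathsf{on}_x$, or a code, and it satisfies
$$W(b\sigma)\le\|b\|.\tag{4}$$
For $X=Z$, this follows from (1). For $X\ne Z$, it follows by induction on $b$. The case of a variable is immediate. For $b=x\,x\,d_1\dots d_{s+2}$, inequality (2) gives
$$W(b\sigma)\le1+2W(X)+\sum_eW(d_e\sigma)\le2\mu(X)+\sum_e\|d_e\|=\|b\|.$$

Choose a minimal subterm $t=h\,b_1\dots b_i$ of $c$ such that $t\sigma$ has no normal form. Let $b'_e$ be the normal form of $b_e\sigma$. Then $(h\sigma)\,b'_1\dots b'_i$ has normal arguments but no normal form. In particular $h\sigma\ne Z$, because $i<M$. By (2), (4) and Lemma 9, its bad core $\kappa'$ satisfies
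$$V(\kappa')\le V(h\sigma)+\sum_e\|b_e\|\le\|t\|-\delta(h\sigma)\le V(\kappa)-\mu(X)-\delta(h\sigma).$$
The minimality of $V(\kappa)$ forces $V(\kappa')=V(\kappa)$, $X=Z$, and $\delta(h\sigma)=0$.

Now $h\neq x$, so $t$ is a prefix of $c$, because only $x$ is applied inside the arguments of $c$. The term $h\sigma$ has left depth $s+3$, and $s+3+i\ge M$. Hence $i=n+4$ and $t=c$. Since $X=Z$, the terms $b_e\sigma$ are already normal. This proves (10-2).

We can apply (10-2) again to $\kappa'$. This gives an infinite sequence of cores and commands. Every core after the first has the form $H\,a_0\dots a_n$, where $H$ is tidy and different from $Z$.

After the command $c_0$, the variable $y_0$ receives $Z$, so the next command is some $c_\rho$. When a command $c_\rho$ with head $g_i$ is used at $H\,a_0\dots a_n$, the value of $g_i$ is not $Z$. So $H$ has the form $f_i^Z(a,b)$ and that value is $\mathsf{on}_Z$. In the next core all of $g_1,\dots,g_s$ receive $Z$, so the next command is $c_0$. Thus the sequence eventually consists of double steps
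$$\mathsf{on}_Z\,a_0\,a_1\dots a_n\ \xmapsto{\,c_0\,}\ a_0\,Z\,a_1\dots a_n\ \xmapsto{\,c_\rho\,}\ \mathsf{on}_Z\,([e_0]_Z\theta)\dots([e_n]_Z\theta).$$
Here $a_0=f_i^Z(a,b)$, the rule $\rho$ is a rule for $f_i$, and $\theta$ maps $u_1,u_2,y_1,\dots,y_n$ to $a,b,a_1,\dots,a_n$.

Decode $f_i^Z(a,b)$ as $f_i$ applied to the decodings of as many of $a,b$ as its arity requires, and decode every other term as $0$. Each double step decodes to a step of $S$. This contradicts the termination of $S$. ∎

### 4.4 Constructing the automata

We keep $S$ and $Z$ as in Section 4.3. Our automata accept the terms that contain a redex described by the witness. For a local automaton, the states must also determine the values of the variables exactly whenever a case distinction is needed. The spread bounds the cost of this.

**Lemma 11.** If $S$ has a witness of size $w$, then $Z$ has a TDA-S with at most $\mathrm{poly}(|Z|+w)$ states. If the witness has spread $d$, then $Z$ has a local automaton with at most $d\cdot\mathrm{poly}(|Z|+w)$ states.

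*Proof.* Extend $[\cdot]_Z$ to patterns by coding the elements of set leaves. This enlarges their automata or enumerations only polynomially. For $P=(p_0,\dots,p_n)$, put
$$\mathsf{open}(P)=[p_0]_Z\,Z\,[p_1]_Z\dots[p_n]_Z\,ZZZ,\qquad \mathsf{shut}(P)=\mathsf{on}_Z\,[p_0]_Z\dots[p_n]_Z\,ZZZ .$$
Let $\mathcal R$ consist of $\mathsf{open}(P)$ and $\mathsf{shut}(P')$ for all steps $P\to P'$ of the witness $\mathcal P$, and let $I=\mathrm{Ins}(\mathcal R)$. The first component of $P\in\mathcal P$ is not a set leaf, because a rule applies to $P$. Hence each member of $\mathcal R$ has the form $l\theta$, and $I$ is a non-empty set of innermost redexes. We have the following facts.

- (11-1) If $l\theta=\mathsf{open}(P)$ and $P\to P'$ uses the rule $\rho$, then $c_\rho\theta=\mathsf{shut}(P')\in\mathcal R$. If $l\theta=\mathsf{shut}(P')$ with $P'\in\mathcal P$, then $c_0\theta=\mathsf{open}(P')\in\mathcal R$.
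- (11-2) If $l\sigma$ is an instance of $\mathsf{shut}(P')$, then $c_0\sigma\in I$, because $\mathrm{Ins}(P')\subseteq\mathrm{Ins}(\mathcal P)$.

In particular, the contractum of every member of $I$ has a subterm in $I$.

Let $A_0$ be an automaton for $I$ with the following properties: all states are reachable, the only final state $q_F$ occurs on the left of no transition, and all other states accept only normal forms. To obtain one of polynomial size, give an automaton for $I$ a fresh final state and remove the states that occur in no accepting run.

Extend $A_0$ to $A$ by adding a state $\top$, the transition $Z\rightsquigarrow\top$, the transitions $@(q,q')\rightsquigarrow\top$ for all $q,q'\ne q_F$, and the sink transitions. Every ground term reaches $\top$, and $\mathcal L(A)$ is the set of terms with a subterm in $I$. So (2-1) and (2-2) hold. An innermost step either contracts a given occurrence of a member of $I$ or leaves it intact, which gives (2-3) for $q_F$. That condition is trivial for $\top$ and vacuous for the other states. Hence $A$ is a TDA-S.

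Now assume spread $d$. We make a particular choice of $A_0$. Call the proper subterms of members of $\mathcal R$ *parts*. A part is *small* if it is a leaf or has at most $d$ instances, and *large* otherwise. Let $E$ be the set of all subterms of instances of small parts. Subterms of small parts are small, so $|E|\le d\cdot\mathrm{poly}(|Z|+w)$ by (6-1).

The states of $A_0$ are the elements of $E$, the large parts, and $q_F$. For a part $p$, let $\mathrm{st}(p)$ be $E\cap\mathrm{Ins}(p)$, together with $p$ itself if it is large. The transitions are

- those that evaluate each $e\in E$ bottom-up to the state $e$,
- $@(q_1,q_2)\rightsquigarrow p$ for each large part $p=p_1p_2$ and all $q_i\in\mathrm{st}(p_i)$, and
- $@(q_1,q_2)\rightsquigarrow q_F$ for each $p_1p_2\in\mathcal R$ and all $q_i\in\mathrm{st}(p_i)$.

By induction, a state $e\in E$ accepts only $e$, a large part $p$ accepts $\mathrm{Ins}(p)$, and the states of $\mathrm{st}(p)$ together accept $\mathrm{Ins}(p)$. So $A_0$ has the required properties. Its extension $A$ satisfies (3-1). It satisfies (3-2) with $\mathscr Q=\{q_F\}$, because all instances of $p_1$ have left depth $M-1$ when $p_1p_2\in\mathcal R$.

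For every part $p=p_1p_2$, the construction also gives the following.

- (11-3) Every pair in $\mathrm{st}(p_1)\times\mathrm{st}(p_2)$ has a transition into $\mathrm{st}(p)$, and every transition into $\mathrm{st}(p)$ starts from such a pair.

It remains to prove (3-3). Let $l\alpha\rightsquigarrow^*q$, where $\alpha$ avoids $q_F$. All states are reachable, so $q$ accepts a redex and must be $\top$ or $q_F$. Since $r\alpha\rightsquigarrow^*\top$, we may assume that $q=q_F$.

The run first enters $q_F$ by a transition belonging to some $l\theta\in\mathcal R$. Comparing left depths shows that this happens at the root. By (11-3), we have $\alpha(v)\in\mathrm{st}(v\theta)$ for every variable $v$. We show that $c\alpha\rightsquigarrow^*q_F$ for some command $c$.

Suppose first that (11-1) applies to $l\theta$, so that $c\theta\in\mathcal R$ for a command $c$. By (11-3) and induction, $t\alpha$ reaches a state of $\mathrm{st}(t\theta)$ for every proper subterm $t$ of $c$. Hence $c\alpha\rightsquigarrow^*q_F$.

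Otherwise $l\theta=\mathsf{shut}(P')$ with $P'\notin\mathcal P$. By (6-2), every $v\theta$ is small. So $\alpha$ takes its values in $E$, and it determines a ground substitution $\sigma$ with $l\sigma\in\mathrm{Ins}(l\theta)$. By (11-2), $c_0\sigma$ is an instance of a member of $\mathcal R$.

We claim that $t\alpha$ reaches a state of $\mathrm{st}(p)$ whenever $t$ is a subterm of $c_0$ and $p$ is a part with $t\sigma\in\mathrm{Ins}(p)$. If $t\sigma\in E$, then $t\alpha$ reaches the state $t\sigma$. If not, then $t$ is not a variable and $p$ is large. Both are then applications, and the claim follows by induction. Applying the claim to the two children of $c_0$ gives $c_0\alpha\rightsquigarrow^*q_F$.

In both cases, every subterm of $r\alpha$ reaches some state. The sink transitions therefore give $r\alpha\rightsquigarrow^*q_F$. ∎

*Proof of Theorem 7.* Apply Lemma 8, and construct $Z$ from the resulting shallow system. Here $s=11$ and $n=m+5$, so the arity is $m+23$. The three properties follow from Lemmas 8, 10 and 11. ∎

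## 5 Lower bounds for finding the automata

We now apply Theorem 7 to two linear systems, one for each kind of automaton. We then draw the consequences for SAT encodings.

### 5.1 Finding a local automaton

The first system counts through the values of the universal variables of a quantified formula. It stops when it meets a falsifying assignment.

**Lemma 12.** Let $\varphi(\vec a,\vec b)$ be in disjunctive normal form, where $\vec b$ consists of $m\ge1$ blocks of $\ell\ge1$ variables. In time $\mathrm{poly}(|\varphi|+m\ell)$, one can compute a non-erasing combinator $Z$ of arity $m+23$ and a number $N\le2^\ell\,\mathrm{poly}(|\varphi|+m\ell)$, written in binary, such that

- (12-1) if $\exists\vec a\,\forall\vec b\,\varphi$ is true, then $Z$ has a local automaton with at most $N$ states, and
- (12-2) otherwise $Z$ is terminating.

*Proof.* Represent an assignment by $m$ lists of bits, one for each block, with $\vec a$ appended to the first list. Regard $\vec b$ as a binary number with least significant digit $b_1$. The *carry conditions* are the conjunctions $b_1\wedge\dots\wedge b_{j-1}\wedge\neg b_j$ for $1\le j\le m\ell$, and $b_1\wedge\dots\wedge b_{m\ell}$. Each assignment satisfies exactly one of them. Complementing the variables of that condition increments $\vec b$ modulo $2^{m\ell}$.

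The system $S$ has one rule for each disjunct of $\varphi$ and each carry condition whose conjunction is satisfiable. Its left-hand side is the tuple of lists with the required bits at the positions fixed by this conjunction, and distinct variables elsewhere. Its right-hand side is obtained by complementing the positions of the carry condition.

Consider an infinite run of $S$. Every tuple in it consists of lists of the right lengths. Read an entry as true if and only if it is the term $1$. Then every tuple of the run satisfies $\varphi$, and each step preserves $\vec a$ and increments $\vec b$. So the quantified formula is true. By (7-1), this gives (12-2).

Conversely, suppose that $\varphi(\vec a_0,\vec b)$ holds for all $\vec b$. Take the left-hand sides that are consistent with $\vec a_0$, insert the bits of $\vec a_0$, and replace the remaining variables by the set leaf $\{0,1\}$. The instances of these tuples are exactly the assignments $(\vec a_0,\vec b)$. With the steps given by their rules, they form a witness of polynomial size and spread $2^\ell$. Now (7-3) gives (12-1). ∎

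**Theorem 13.** Deciding whether a non-erasing combinator has a local automaton with at most $N$ states, for unary $N$, is $\Sigma_2^p$-complete. For each fixed arity $M\ge24$ it is NP-complete. Both hardness results hold under the promise that the combinator either has such an automaton or is terminating.

*Proof.* The upper bounds are in Lemma 5. Lemma 12 with $\ell=1$ gives $\Sigma_2^p$-hardness.

For fixed $M$, put $m=M-23$ and let $\psi(\vec a)$ be in conjunctive normal form. By repeating clauses, assume that their number is $2^\ell$ with $\ell\ge1$. For each literal $\lambda$ of the clause numbered $i$, where $0\le i<2^\ell$, give $\varphi$ a disjunct stating that $\lambda$ holds and the first block of $\vec b$ has value $i$. Then $\exists\vec a\,\forall\vec b\,\varphi$ is true if and only if $\psi$ is satisfiable. The number $N$ in Lemma 12 is polynomial in $|\psi|$. ∎

### 5.2 Finding a TDA-S

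Condition (2-3) may hold because of an inclusion between tree languages that cannot be seen state by state. The second system exploits this. It generates all trees and checks each of them against a given automaton.

**Theorem 14.** Deciding whether a non-erasing combinator has a TDA-S with at most $N$ states, for unary $N$, is EXPTIME-complete. Hardness holds for each fixed arity $M\ge28$, under the promise that the combinator either has such a TDA-S or is terminating. In particular, there is $\varepsilon>0$ such that no deterministic algorithm distinguishes these two cases in time $O(2^{(|Z|+N)^\varepsilon})$.

*Proof.* The upper bound is in Lemma 5, and the last statement follows from hardness by the time hierarchy theorem. We treat $M=28$. Larger arities are obtained by adding constant components.

Let $B$ be a tree automaton over $\Gamma_0$ in which all states are reachable. Represent its states and three further names $\mathsf{add}_0,\mathsf{add}_1,\mathsf{build}$ by distinct ground terms of polynomial size. In the following system $S$ of width 5, the letters $L,R,T,t,u$ are variables, $a,b,c,c'$ range over bits, and $q,q',q_1,q_2$ range over states of $B$.

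$$
\begin{array}{lll}
\text{(a)}&(\mathsf{add}_c,L,a:R,t,T)\to(\mathsf{add}_{c'},b:L,R,t,T)&\text{if }a+c=b+2c'\\
\text{(b)}&(\mathsf{add}_c,L,0,t,T)\to(\mathsf{build},c:L,0,t,T)\\
\text{(c)}&(\mathsf{build},0:L,R,t,T)\to(\mathsf{build},L,0:R,0,t:T)\\
\text{(d)}&(\mathsf{build},1:L,R,t,u:T)\to(\mathsf{build},L,1:R,u:t,T)\\
\text{(e)}&(\mathsf{build},1:L,R,t,0)\to(\mathsf{build},L,1:R,t,0)\\
\text{(f)}&(\mathsf{build},0,R,t,T)\to(q,0,R,t,0)&\text{if }q\text{ is final}\\
\text{(g)}&(q,0,R,t:u,T)\to(q_1,0,R,t,(q_2:u):T)&\text{if }q_1:q_2\rightsquigarrow q\\
\text{(h)}&(q,0,R,0,(q':u):T)\to(q',0,R,u,T)&\text{if }0\rightsquigarrow q\\
\text{(i)}&(q,0,R,0,0)\to(\mathsf{add}_1,0,R,0,0)&\text{if }0\rightsquigarrow q
\end{array}
$$

Let $O$ be the set of lists whose entries have the form $q:u$ with $u\in\mathcal L(B,q)$. It has an automaton of polynomial size. By Theorem 7, it suffices to show that $S$ has a witness of polynomial size if $B$ accepts all terms, and is terminating otherwise.

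Suppose that $B$ accepts all terms. Let $J$ consist of the ground tuples of the following two kinds:

- $(\nu,L,R,t,T)$, where $\nu$ is one of the three names and $L,R$ are lists of bits;
- $(q,0,R,t,T)$, where $R$ is a list of bits, $t\in\mathcal L(B,q)$, and $T\in O$.

Turn each left-hand side into a tuple of patterns as follows. Replace $L$ and $R$ by the set of lists of bits. In (f), replace $t$ by $\mathcal L(B,q)$. In (g), replace $t,u,T$ by $\mathcal L(B,q_1),\mathcal L(B,q_2),O$. In (h), replace $u,T$ by $\mathcal L(B,q'),O$. Replace every remaining variable by the set of all terms.

The instances of these tuples are exactly the members of $J$. For tuples $(\mathsf{build},0,R,t,T)$, this uses the assumption on $B$. The instances of the corresponding right-hand sides also lie in $J$. So we have a witness of polynomial size.

Now suppose that $B$ rejects a term $t_0$, and that $S$ has an infinite run. Rule (a) shortens the third component, and (c)–(e) shorten the second. Rules (g) and (h) decrease the size of the fourth component plus the sizes of the terms $u$ in the entries $q:u$ of the fifth. Hence the run uses (i) infinitely often.

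Consider a round between two consecutive uses of (i). To pass (a) and (b), its initial third component must be a list of bits. Read this list as a number, least significant digit first. Rules (a) and (b) increment the number and lengthen it by one digit. Rules (c)–(e) then read the digits from the most significant to the least, and return them to the third component. Consequently, every binary word is a suffix of the word read in some round.

Define words by $\mathrm{post}(0)=0$ and $\mathrm{post}(u:v)=\mathrm{post}(u)\,\mathrm{post}(v)\,1$. By induction on $v$, reading $\mathrm{post}(v)$ changes the last two components from $(t,T)$ to $(v,t:T)$. So in some round rule (f) produces $(q,0,R,t_0,0)$ with $q$ final.

For tuples $(q,0,R,t,T)$, consider the property that $t\in\mathcal L(B,q)$ and $T\in O$. It holds whenever (i) applies, and it is preserved backwards along (g) and (h). Since the round ends with (i), we obtain $t_0\in\mathcal L(B,q)$, a contradiction. ∎

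### 5.3 Consequences for SAT encodings

Because the negative instances above are terminating, we can allow a very general notion of encoding. Its models need not describe automata at all.

**Definition 15.** An *encoding* is an algorithm that maps a non-erasing combinator $Z$ and a number $N$ to a propositional formula that is

- (15-1) unsatisfiable if $Z$ is terminating, and
- (15-2) satisfiable if $Z$ has a local automaton with at most $N$ states.

It is *complete* if the formula is also satisfiable whenever $Z$ has a TDA-S with at most $N$ states.

The disjunction of the formulas of [12] for up to $N$ states is an encoding. We refer to [7] for the parameterized classes in the next theorem.

**Theorem 16.**

- (16-1) An encoding with running time $\mathrm{poly}(|Z|+N)$ exists if and only if NP = coNP.
- (16-2) A complete encoding with running time $\mathrm{poly}(|Z|+N)$ exists if and only if NP = EXPTIME. The same holds for encodings restricted to arity 28.
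- (16-3) If an encoding runs in time $f(M)\,\mathrm{poly}(|Z|+N)$ with $f$ computable, then co-W[1] ⊆ para-NP.
- (16-4) Fix $M\ge24$ and $e\geq0$. If an encoding runs in time $N^e\,\mathrm{poly}(|Z|)$ for arity $M$, then the unsatisfiability of a formula $\psi$ in conjunctive normal form, with $n$ variables and clauses of any width, can be verified in non-deterministic time $2^{en/(M-23)}\,\mathrm{poly}(|\psi|)$.

*Proof.* A polynomial-time encoding gives $\Sigma_2^p\subseteq\mathrm{NP}$ by Theorem 13, and hence NP = coNP. Conversely, NP = coNP implies $\Sigma_2^p=\mathrm{NP}$, and then Lemma 5 and the NP-completeness of SAT give such an encoding. This proves (16-1). Statement (16-2) follows in the same way from Theorem 14.

For (16-3), take a graph and a number $m\ge2$. Add isolated vertices so that the number of vertices is $2^\ell$ with $\ell\ge1$. Let $\varphi(\vec b)$ state that some two of the $m$ blocks name equal or non-adjacent vertices. This formula has a disjunctive normal form of polynomial size, and it is valid if and only if the graph has no clique of size $m$. Lemma 12, followed by the encoding, is thus a fixed-parameter reduction to SAT from the complement of the W[1]-complete clique problem.

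For (16-4), apply Lemma 12 to $\varphi=\neg\psi$ with no existential variables, $m=M-23$, and $\ell=\lceil n/m\rceil$. Then $N\le2^{n/m}\,\mathrm{poly}(|\psi|)$, and the encoded formula is satisfiable if and only if $\psi$ is unsatisfiable. Compute it, guess an assignment, and check the assignment in quasi-linear time. ∎

The known encoding has exponent $M+3$ in $N$. By (16-4), an exponent below $M-23$ would give refutations of arbitrary clause sets with an exponential saving over truth tables. We state this only as an implication. We do not appeal to the exponential time hypothesis, since recent preprints report subexponential algorithms for clauses of bounded width [2, 13]. See [11] for a discussion of hypotheses on unbounded width.

Statement (16-2) also bears on the practice of increasing $N$ until the formula becomes satisfiable. This finds a smallest local automaton, if there is one. Unless NP = EXPTIME, no polynomial in $|Z|$ and the number of states of a smallest TDA-S bounds the value of $N$ at which this search succeeds, even for arity 28. Such a bound would turn the formula of [12] into a complete polynomial-time encoding for that arity.

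## 6 Concluding remark

We have determined the complexity of searching for termination-disproving automata with a given number of states for non-erasing combinators. The search performed by the SAT encoding is $\Sigma_2^p$-complete, and the search for an arbitrary TDA-S is EXPTIME-complete. Our combinators have arity at least 24, whereas those examined in [12] have arity at most 5. We have not tried to minimize the constant 23 in Theorem 7, and the complexity for such small arities remains open. It would also be interesting to prove a superpolynomial gap between the smallest TDA-S and the smallest local automaton without assuming NP ≠ EXPTIME.
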